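# Layer-Growth Randomized Neural Networks for Plane-Wave Scattering in Nontrapping Gevrey Media: Polylogarithmic Training Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive-growth randomized neural networks (RaNNs) feed a computed solution into a new hidden layer and then solve a linear least-squares problem. We prove that a version of this step removes the polynomial dependence on frequency in a class of scattering problems. We consider the Helmholtz equation in fixed dimension $d\ge2$, with an incident plane wave and a compactly supported, nontrapping inhomogeneity of Gevrey class. The wavenumber $K$ is large, the tolerance satisfies $\varepsilon\ge\exp(-K^\beta)$ for an explicit $\beta>0$, and operations are counted in exact arithmetic. Each new layer squares the previous solution of an auxiliary wave-packet problem and doubles the wavenumber. The network is built by $O(\log K)$ least-squares solves at total cost polynomial in $\log(K/\varepsilon)$, without integrating a ray, eikonal or transport equation. For every incident direction it gives the field with uniform error $\varepsilon$ on a ball containing the scatterer, with no hypothesis on the caustics. The mean cost of a point value is polylogarithmic. If $\varepsilon$ is a fixed negative power of $K$, every point value costs $O(K^\gamma)$ for any $\gamma>0$. In contrast, for every nontrivial medium in the class, one hidden layer needs more than $K^{1/7}$ neurons to reach a fixed small uniform error.

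## 1 Introduction

Computing a time-harmonic wave in a variable medium becomes expensive as the wavenumber $K$ increases. In smooth nontrapping media, $hp$ finite elements achieve controlled accuracy with $O(K^d)$ unknowns ([16]). Spaces of Gaussian coherent states reduce this to about $K^{d-1/2}$ for plane-wave scattering ([4]). Hybrid numerical-asymptotic methods can be almost independent of $K$, but their phases must be known beforehand ([3]).

Asymptotic methods obtain the phases from rays. Gaussian beams remain valid at caustics ([17,18]); a superposition uses about $K^{(d-1)/2}$ beams, and its error is determined by the order of the expansion. Single wave packets have exponentially accurate expansions in analytic media ([12]), and the ray flow can be interpolated ([23]). These methods rely on an asymptotic analysis of the particular equation.

Another line of work tries to learn the oscillations. Fang et al. [10] extract ray directions from a lower-frequency solution, and Kapita [15] continues plane-wave directions in frequency. Networks of increasing depth are trained for Helmholtz problems in [14,24]. For convex obstacles in a homogeneous medium, wavenumber-robust network approximations are known to exist ([13]). To our knowledge, no polylogarithmic bound has been published for constructing a uniformly accurate solution in a general nontrapping medium.

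Dang, Wang and Jiang [7] introduced adaptive-growth RaNNs, naming the high-frequency Helmholtz equation among their motivations. Their layer growth applies an activation to the previous numerical solution and multiplies the result by a function of the input. Only linear coefficients are then computed. Their convergence theorem is qualitative and concerns one hidden layer, and they leave the complexity of multilayer growth open. Later work treats multivalued solutions of first-order equations ([6]) and gives conditional estimates for finitely many enrichment steps ([22]).

We show that this type of layer growth can give an exponential gain. The reason is the identity
$$A_{2k}e^{2ik\Phi}=\frac{A_{2k}}{A_k^2}\,\bigl(A_ke^{ik\Phi}\bigr)^2. \tag{1.1}$$
The square of the solution at wavenumber $k$ has the oscillation required at $2k$. The remaining factor is slowly varying and can be found by least squares. A scattered field generally has several phases and caustics, so (1.1) does not apply to it directly. We apply it to the family of wave packets from which the field is assembled.

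**Main contributions.** The following results hold for fixed $d\ge2$, a compactly supported nontrapping Gevrey medium, large $K$ and $\exp(-K^\beta)\le\varepsilon\le1/2$, in exact arithmetic.

- A collocation algorithm builds a network of depth $O(\log K)$ in $(\log(K/\varepsilon))^{O(1)}$ operations. The network approximates the evolution of all Gaussian packets starting in a fixed phase-space box (Theorem 4.5).
- It gives the plane-wave scattering solution with uniform error $\varepsilon$ on a ball containing the scatterer. A splitting rule based on the earlier layers makes the mean evaluation cost polylogarithmic (Theorem 5.2).
- For $\varepsilon=K^{-A}$ with $A$ fixed, every point value costs $O(K^\gamma)$ for any $\gamma>0$, even at a degenerate caustic (Theorem 5.4). Here roots of polynomials of bounded degree have unit cost.
- Unless the medium is homogeneous, one hidden layer with arbitrary weights and continuous activations needs more than $K^{1/7}$ neurons for a fixed small uniform error (Proposition 5.5).

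The complex-phase expansion used in our proofs is classical ([18,20]), as is the fact that composition can double oscillation ([21]). The new point is that successive least-squares solves recover the expansion with controlled error.

Section 2 defines the networks and Section 3 the algorithm. Section 4 proves convergence of layer growth. Section 5 treats the scattering solution, and Section 6 states the limitations.

## 2 Neural Networks

### 2.1 The Randomized First Layer

Let the input be $X\in\mathbb R^{m_0}$. We use the activation $\rho_1(t)=t^n$ and $m_1=\binom{n+m_0}{m_0}$ neurons. Their parameters $(\boldsymbol w_j,b_j)$ are drawn independently and uniformly from $[-1,1]^{m_0+1}$. Put
$$\mathcal N=\Bigl\{\sum_{j=1}^{m_1}\alpha_j\,\rho_1(\boldsymbol w_j\cdot X+b_j):\ \alpha_j\in\mathbb C\Bigr\}.$$
The $n$-th powers of affine functions span the polynomials of total degree at most $n$. The determinant expressing our neurons in a monomial basis is therefore a nonzero polynomial in the parameters. Hence, almost surely, $\mathcal N$ is this whole polynomial space. We work on that event throughout.

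### 2.2 Grown Layers

Given a fixed function $\psi_0$, define
$$v_l=\varphi_l\,\psi_l,\qquad \varphi_l\in\mathcal N,\qquad \psi_{l+1}=\rho_2(v_l),\qquad \rho_2(t)=t^2. \tag{2.1}$$
Each new neuron is the product of a first-layer neuron and an activation of the previous solution. This is a variant of the multiplicative layer in [7], with polynomial activations in place of Gaussians. At stage $l$, the only unknowns are the coefficients of $\varphi_l$.

## 3 Adaptive-Growth RaNN for Scattering

Let $D$ be the open unit ball in $\mathbb R^d$, $d\ge2$. Any other ball reduces to this one by translation and scaling. For a unit vector $\theta$, we seek $u$ with
$$\Delta u+K^2(1-2V)u=0\ \text{ in }\mathbb R^d,\qquad u-e^{iK\theta\cdot x}\ \text{ outgoing}. \tag{3.1}$$
A *ray* is a solution of $\dot q=p$, $\dot p=-\nabla V(q)$.

**Assumption 3.1.** The function $V\in C_c^\infty(D)$ is real, $V<1/2$, and:

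- (A1) For some integer $s\ge2$ and some $C_V$, we have $|\partial^\alpha V|\le C_V^{|\alpha|+1}(\alpha!)^s$ for all $\alpha$.
- (A2) Every ray with $|p|^2/2+V(q)=1/2$ satisfies $|q(t)|\to\infty$ as $t\to\pm\infty$.

Arithmetic operations, comparisons, elementary functions, uniform random draws and evaluations of $V$ have unit cost.

### 3.1 Lifting Strategy

For $z=(q_0,p_0)\in Z=[-2d,2d]^{2d}$, let $w_k(t,x,z)$ be the $L^2(\mathbb R^d)$ solution of
$$\mathcal G_kw_k=0,\qquad w_k|_{t=0}=g_k:=e^{ikp_0\cdot x-k|x-q_0|^2/2}, \tag{3.2}$$
where
$$\mathcal G_k=\frac ik\,\partial_t+\frac{\Delta_x}{2k^2}-V+\frac12 .$$

Choose a linear isometry $E:\mathbb R^{d-1}\to\theta^\perp$. The *incident rays* start at
$$z(\eta)=(-2\theta+E\eta,\ \theta)\in Z,\qquad \eta\in[-2,2]^{d-1}.$$
Fix an integer $T\ge5$ such that all incident rays, for all $\theta$ and $E$, satisfy
$$|q(T)|\ge3,\qquad q(T)\cdot p(T)\ge3. \tag{3.3}$$
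Such a $T$ exists by (A2) and compactness, since the strict inequalities are open and persist forward in time. Fix also an integer $R$ such that every ray starting in $Z$ satisfies $|q(t)|\le R-2$ on $[0,T]$.

The network input is
$$X=(t,x,z)\in\Omega:=[0,T]\times[-R,R]^d\times Z,\qquad m_0=3d+1.$$
The algorithm is given $s,T,R$. Its only other information about the medium consists of point values of $V$.

### 3.2 Layer Growth Strategy

Set $a=4s+8$ and $\beta=1/(5a)$. For $\exp(-K^\beta)\le\varepsilon\le1/2$, define
$$\lambda=\lceil\log(K/\varepsilon)\rceil,\quad N=\lambda^4,\quad n=N^{a+3},\quad h=n^{-7},\quad \mu_l=e^{-N+l\lambda^2}. \tag{3.4}$$
For large $K$ we have $N^a\le K$. Choose $L$ so that the wavenumbers $k_l=2^{l-L}K$, $0\le l\le L$, satisfy $N^a\le k_0<2N^a$. Then $L+1\le2\lambda$, and so $\mu_{L+1}\le e^{-N/2}$.

Start with
$$\psi_0=\prod_{j=1}^d(R^2-x_j^2),\qquad \mathcal X_0(t,z)=h\mathbb Z^d\cap[-R,R]^d.$$
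For $l=0,\dots,L$, perform the following steps.

1. Form the collocation set
$$\mathcal C_l=\{(t,x,z):\ (t,z)\in h\mathbb Z^{1+2d}\cap([0,T]\times Z),\ x\in\mathcal X_l(t,z)\}.$$
2. Let $\varphi_l$ be the unique minimizer over $\mathcal N$ of
$$\mathcal L_l(\varphi)=\sum_{\mathcal C_l}|\mathcal G_{k_l}(\varphi\psi_l)|^2+\sum_{\mathcal C_l\cap\{t=0\}}|\varphi\psi_l-g_{k_l}|^2+\mu_l^2\|\varphi\|_{L^2(\Omega)}^2. \tag{3.5}$$
Define $v_l$ and $\psi_{l+1}$ by (2.1).
3. Let $\hat x_l(t,z)$ maximize $|v_l(t,\cdot,z)|$ over the finite set $\mathcal X_l(t,z)$. If $l<L$, put
$$\mathcal X_{l+1}(t,z)=\hat x_l(t,z)+Nk_{l+1}^{-1/2}\bigl(h\mathbb Z^d\cap[-2,2]^d\bigr).$$

Step 3 makes sense for every $(t,z)$, although training uses it only at grid points.

Each problem (3.5) is a linear least-squares problem of size $N^{O(1)}$. Its entries are computed by differentiating the recursion (2.1), and the last term requires only integrals of polynomials of degree at most $2n$. Thus the construction, and one evaluation of the network, each cost $\lambda^{O(1)}$ operations. The exponent depends only on $d$ and $s$.

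### 3.3 Domain Splitting Strategy

Fix $\theta$, and put
$$\sigma=(t,\eta)\in\Sigma:=[0,T]\times[-2,2]^{d-1},\qquad \kappa=(K/2\pi)^{d/2}.$$
We write $F(x,\sigma)$ for $F(t,x,z(\eta))$. The field will be approximated by $\kappa\int_\Sigma v_L(x,\sigma)\,d\sigma$. To evaluate this integral, we split $\Sigma$ according to the values of the earlier layers.

Let $j_l=\lceil\frac12\log_2k_l\rceil$. The boxes of level $l$ are obtained by dividing each side of $\Sigma$ into $2^{j_l}$ equal parts. Given $x\in D$, begin with all boxes of level $0$. At level $l$, discard a box if its center $\sigma_c$ satisfies
$$|v_l(x,\sigma_c)|<e^{-\lambda^2}. \tag{3.6}$$
Pass the remaining boxes, subdivided as required, to the next level. After level $L$, divide each survivor into $N^{2d}$ congruent boxes and apply the midpoint rule to $\kappa v_L(x,\cdot)$. Call the result $u_\rho(x)$.

## 4 Numerical Analysis

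Assumption 3.1 and the choices (3.4) are in force from now on. All statements concern sufficiently large $K$. Positive constants $c,C$ may depend on $d,V,s,T,R$ and on parameters explicitly called fixed. They do not depend on $K,\varepsilon,l$ or $\theta$.

We can afford polynomial losses in $K$, and therefore write
$$A\lesssim B\quad\text{for}\quad A\le K^CB.$$
In particular $N,n\lesssim1$, while $K^C\le e^{C\lambda}$.

### 4.1 Approximation Error

For a polynomial $\varphi$ of degree at most $\nu$ in each variable on a fixed box, we use the inequalities of Markov and Nikolskii:
$$\|\nabla\varphi\|_\infty\le C\nu^2\|\varphi\|_\infty,\qquad \|\varphi\|_\infty\le C\nu^C\|\varphi\|_{L^2}.$$
We also use Bernstein's bound $|\varphi|\le C\|\varphi\|_\infty$ on the complex $\nu^{-2}$-neighborhood of the box.

Call $f$ *$\varrho$-regular* if $|\partial^\alpha f|\le C\varrho^{|\alpha|}$ for $|\alpha|\le N$. A product of a $\varrho$-regular and a $\varrho'$-regular function is $(\varrho+\varrho')$-regular. By Cauchy's estimate, a function that is holomorphic and bounded by $C$ on the complex $\delta$-neighborhood of a set is $(CN/\delta)$-regular on that set.

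**Lemma 4.1 (Polynomial approximation).** Fix $m$. If $f$ is $\varrho$-regular on a fixed box and $2\le\varrho\lesssim1$, then there is a polynomial $f^\natural$ of degree at most $\lceil N\varrho\rceil$ in each variable such that $\|f-f^\natural\|_{C^m}\le e^{-N}$.

**Proof.** Jackson's theorem ([5, Chapter 4]) bounds the error of best uniform approximation of degree $\nu\ge2N$ to a real function on $[-1,1]$ by $(\pi/\nu)^N\|f^{(N)}\|_\infty$. Chebyshev interpolation has Lebesgue constant $O(\log\nu)$. Its tensor product $I_\nu$ therefore satisfies
$$\|f-I_\nu f\|_\infty\le C\nu(C\varrho/\nu)^N.$$
With $\nu_j=2^j\lceil N\varrho\rceil$, Markov's inequality gives
$$\|I_{\nu_{j+1}}f-I_{\nu_j}f\|_{C^m}\le C\nu_j^{2m+1}\bigl(C/(2^jN)\bigr)^N.$$
The sum over $j\ge0$ is at most $K^C(C/N)^N\le e^{-N}$. Take $f^\natural=I_{\nu_0}f$. ∎

The next lemma is the Gaussian beam construction with explicit dependence on its order. It is used only in the analysis.

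By (A1), $|\widehat V(\xi)|\le Ce^{-c|\xi|^{1/s}}$. Let $\widetilde V$ be obtained by restricting $\widehat V$ to $|\xi|\le N^{s+1}$. It is entire, real on $\mathbb R^d$, and
$$\|V-\widetilde V\|_{C^3(\mathbb R^d)}\le e^{-N}.$$
Its derivatives of order at most three are bounded by $C$ on $|\operatorname{Im}x|\le r_0:=N^{-s-1}$. Let $\widetilde{\mathcal G}_k$ be $\mathcal G_k$ with $\widetilde V$ in place of $V$.

From here on, $(q,p)(t,z)$ denotes the ray of $\widetilde V$ starting at $z$. It differs from the ray of $V$ by $O(e^{-N})$ in $C^1([0,T]\times Z)$. Put
$$r=r_0/N,\qquad \mathcal T=\{X\in\Omega:\ |x-q(t,z)|\le2r\}.$$

**Lemma 4.2 (Wave packets).** For $N^a\le k\le K$ there are functions $W_k=\chi A_ke^{ik\Phi}$, with $\chi$ and $\Phi$ independent of $k$, that have the following properties.

(a) The functions $q,p,\Phi,A_k$ are holomorphic on the complex $r$-neighborhood of $\mathcal T$. There, $q,p$ are bounded in $C^1$, $\Phi$ is bounded in $C^2$, and $c\le|A_k|\le C$. The smooth cutoff $0\le\chi\le1$ is $(CN/r)$-regular, is supported in $\mathcal T$, and equals $1$ for $|x-q|\le r$.

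(b) On $\mathcal T$,
$$c|x-q|^2\le\operatorname{Im}\Phi\le C|x-q|^2.$$
At $x=q$, the value of $\Phi$ is real, and its partial derivatives satisfy
$$\nabla_x\Phi=p,\qquad \nabla_{q_0}\Phi=0,\qquad \partial_t\Phi=\tfrac12-\tfrac12|p_0|^2-\widetilde V(q_0).$$

(c) We have $\|\mathcal G_kW_k\|_\infty+\|W_k|_{t=0}-g_k\|_\infty\lesssim e^{-N}$.

**Proof.** *The phase.* Let $(Q,P)(t,y,z)$ be the complex ray of $\widetilde V$ with initial value $(y,\ p_0+i(y-q_0))$. Take $(t,z)$ within $cr_0$ of its real box and $|y-q_0|\le cr_0$. By Gronwall's inequality, the ray stays in the strip $|\operatorname{Im}Q|\le r_0$. It is holomorphic and has bounded first derivatives.

For real $(t,z)$ and $y=q_0$, the pair $(Q_y,P_y)$ solves a real linear Hamiltonian system with initial value $(I,iI)$. Hence
$$Q_y^\top P_y=P_y^\top Q_y,\qquad Q_y^*P_y-P_y^*Q_y=2iI.$$
It follows that $Q_y^{-1}$ is bounded and that
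$$\operatorname{Im}(P_yQ_y^{-1})=(Q_yQ_y^*)^{-1}\ge cI. \tag{4.1}$$
The second derivatives of $(Q,P)$ are $O(r_0^{-1})$ by Cauchy's estimate. After decreasing $c$, the map $y\mapsto Q$ thus has a holomorphic inverse with bounded first derivatives, and its image contains a ball of radius $cr_0$ about $q$.

The method of characteristics now gives a holomorphic solution of
$$\Phi_t+\tfrac12\nabla_x\Phi\cdot\nabla_x\Phi+\widetilde V-\tfrac12=0,\qquad \Phi|_{t=0}=p_0\cdot x+\tfrac i2(x-q_0)\cdot(x-q_0).$$
Along characteristics, $\nabla_x\Phi=P$, while $\Phi_t$ and $\nabla_z\Phi$ are constant. This proves the $C^2$ bound and the identities in (b). The value at $x=q$ is an action along a real ray, so it is real. Third derivatives are $O(r_0^{-1})$. Since $r=r_0/N$, Taylor's formula and (4.1) give the bounds for $\operatorname{Im}\Phi$.

*The amplitude.* Put $J=\det Q_y$, with $J^{1/2}=1$ at $t=0$. In the coordinates $(t,y,z)$ we have $\partial_tJ=(\Delta_x\Phi)J$, and consequently
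$$\widetilde{\mathcal G}_k\bigl(J^{-1/2}Be^{ik\Phi}\bigr)=\frac ikJ^{-1/2}\bigl(\partial_tB-k^{-1}\mathcal MB\bigr)e^{ik\Phi},\qquad \mathcal M=\frac i2J^{1/2}\Delta_xJ^{-1/2}.$$
Here $\mathcal M$ is a second-order operator in $y$ with holomorphic coefficients of size $O(r_0^{-2})$.

Define $B_0=1$ and $B_j=\int_0^t\mathcal MB_{j-1}\,dt'$. At each of $N+1$ steps, decrease the radius in $y$ by $cr_0/N$, retaining at least half of it in total. Cauchy's estimate yields
$$|B_j|+|\mathcal MB_{j-1}|\le(CN^2r_0^{-4})^j\le(k/N)^j,\qquad 1\le j\le N+1,$$
because $N^2r_0^{-4}=N^{a-2}$. Thus $B=\sum_{j=0}^Nk^{-j}B_j$ satisfies
$$B=1+O(1/N),\qquad \partial_tB-k^{-1}\mathcal MB=-k^{-N-1}\mathcal MB_N=O(N^{-N}).$$
Take $A_k=J^{-1/2}B$.

*The cutoff.* The sets $\{|x-q|\le r\}$ and $\{|x-q|\ge2r\}$ in $\Omega$ are at distance at least $cr$. Convolve the indicator of a small neighborhood of the first set with $N$ mollifiers of width $cr/N$. This gives $\chi$. All terms created by the cutoff are $\lesssim e^{-ckr^2}\le e^{-N}$. Finally, $W_k|_{t=0}=\chi g_k$ and $|V-\widetilde V|\le e^{-N}$, which proves (c). ∎

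We will often use the consequences
$$|W_k|\le Ce^{-ck|x-q|^2}\ \text{ on }\Omega,\qquad |W_k|\ge ce^{-Ck|x-q|^2}\ \text{ if }|x-q|\le r, \tag{4.2}$$
and the inequality $Nk^{-1/2}\le r/N$.

**Lemma 4.3 (Frequency doubling).** Each $W_k$ is $(CNk)$-regular. Put $\psi_0^*=\psi_0$ and $\psi_l^*=W_{k_{l-1}}^2$ for $l\ge1$. For $0\le l\le L$, there is $\varphi_l^\natural\in\mathcal N$ with
$$\|\varphi_l^\natural\|_\infty\le C,\qquad \|W_{k_l}-\varphi_l^\natural\psi_l^*\|_{C^2(\Omega)}\lesssim e^{-N}.$$

**Proof.** Since $\operatorname{Im}\Phi\ge0$ on $\mathcal T$ and $\nabla\Phi$ is bounded, $e^{ik\Phi}$ is bounded on the complex $k^{-1}$-neighborhood of $\mathcal T$. This proves the first assertion.

The function $W_{k_0}/\psi_0$ is also $(CNk_0)$-regular, because $\mathcal T$ stays away from the zeros of $\psi_0$. Lemma 4.1 approximates it by a polynomial of total degree at most $CN^{a+2}\le n$. This settles $l=0$.

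For $l\ge1$, write $k=k_l$ and $f=\chi A_k/A_{k/2}^2$. Then $f$ is $(CN/r)$-regular, uniformly in $k$, and
$$fW_{k/2}^2-W_k=(\chi^3-\chi)A_ke^{ik\Phi}.$$
The right side vanishes for $|x-q|\le r$, so its $C^2$ norm is $\lesssim e^{-N}$. Take $\varphi_l^\natural=f^\natural$. ∎

### 4.2 Collocation Component

The collocation points are far too sparse to resolve the wavelength. They suffice because the modulus of the residual does not see the real part of the phase.

**Lemma 4.4 (Sampling).** Let $f$ be holomorphic with $|f|\lesssim1$ on the complex $cn^{-2}$-neighborhood of a fixed box. Let $\mathcal Y$ be a finite subset of the box, within distance $Ch$ of every point of the box. Then
$$\|f\|_\infty\lesssim\max_{\mathcal Y}|f|+e^{-N}.$$

**Proof.** After division by a power of $K$, the function is $(CNn^2)$-regular. Lemma 4.1 gives a polynomial $f^\natural$ of degree at most $n^3$ in each variable with $\|f-f^\natural\|_\infty\lesssim e^{-N}$. Markov's inequality gives
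$$\|f^\natural\|_\infty\le\max_{\mathcal Y}|f^\natural|+Chn^6\|f^\natural\|_\infty.$$
The last term is absorbed because $h=n^{-7}$. ∎

### 4.3 A Convergence Result

**Theorem 4.5 (Convergence of layer growth).** Suppose Assumption 3.1 holds, and fix $m\ge2$. For sufficiently large $K$ and $\exp(-K^\beta)\le\varepsilon\le1/2$, the algorithm of Section 3.2 satisfies
$$\|v_l-W_{k_l}\|_{C^m(\Omega)}\le\mu_{l+1}\le e^{-N/2},\qquad |\hat x_l-q|\le Ck_l^{-1/2} \tag{4.3}$$
for all $0\le l\le L$ and all $(t,z)$. Moreover,
$$\sup_{t,z}\|v_L(t,\cdot,z)-w_K(t,\cdot,z)\|_{L^2([-R,R]^d)}\le\varepsilon\,\|g_K\|_{L^2(\mathbb R^d)}. \tag{4.4}$$

**Proof.** We use induction on $l$. Write $k=k_l$ and $e=v_l-W_k$.

*Step 1: the discrete residual.* The induction hypothesis gives $\|\psi_l-\psi_l^*\|_{C^2}\lesssim\mu_l$ and $\mathcal C_l\subset\Omega$. Both facts are immediate for $l=0$. By Lemma 4.3,
$$\|\varphi_l^\natural\psi_l-W_k\|_{C^2}\lesssim\mu_l.$$
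Lemma 4.2(c) and minimality therefore imply
$$\mathcal L_l(\varphi_l)\le\mathcal L_l(\varphi_l^\natural)\lesssim\mu_l^2.$$
The penalty term gives $\|\varphi_l\|_{L^2}\lesssim1$, and hence $\|\varphi_l\|_{C^2}\lesssim1$.

Put $F=(\varphi_l-\varphi_l^\natural)\psi_l^*$. We obtain
$$\|e-F\|_{C^2}\lesssim\mu_l. \tag{4.5}$$
The first two terms of the loss then show that, at the collocation points,
$$|\widetilde{\mathcal G}_kF|\lesssim\mu_l,\qquad\text{and}\qquad |F|\lesssim\mu_l\ \text{ when }t=0. \tag{4.6}$$

*Step 2: the continuous residual.* We claim that (4.6) holds throughout $\Omega$. For $l=0$, this follows directly from Bernstein's bound and Lemma 4.4.

For $l\ge1$, introduce $y$ by
$$x=q(t,z)+Nk^{-1/2}y.$$
If $y\notin[-1,1]^d$, then $F$ and its derivatives of order at most two are $\lesssim e^{-cN^2}$, by Lemma 4.2(b).

For $y\in[-1,1]^d$ we have $\chi=1$. There, both $F$ and $\widetilde{\mathcal G}_kF$ have the form $He^{ik\Phi}$. By Bernstein's bound and Lemma 4.2(a), $H$ is holomorphic and $\lesssim1$ on a $cn^{-2}$-neighborhood of the box in $(t,y,z)$. Define
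$$\Theta=\Phi(t,x,z)-\Phi(t,q,z)-p\cdot(x-q).$$
At real points, $|e^{ik\Theta}|=|e^{ik\Phi}|\le1$. On a complex $cr$-neighborhood of the box, Taylor's formula gives $|k\Theta|\le CN^2$. The gradient of $k\Theta$ in $(t,y,z)$ is thus $O(N^2/r)$ on a smaller such neighborhood. Consequently $|e^{ik\Theta}|\le C$ on the $cn^{-2}$-neighborhood.

By induction, $|\hat x_{l-1}-q|\le Ck^{-1/2}$. Hence the collocation points with $y\in[-1,1]^d$ are $Ch$-dense in the box in $(t,y,z)$. The same holds on its face $t=0$. Applying Lemma 4.4 to $He^{ik\Theta}$ proves the claim.

*Step 3: stability.* By (4.5) and Step 2,
$$\|\mathcal G_ke\|_\infty+\|e|_{t=0}\|_\infty\lesssim\mu_l.$$
Both $v_l$ and $W_k$ vanish on $\partial[-R,R]^d$, the former because $\psi_0$ divides it. Since $V$ is real, integration by parts gives
$$\|e(t)\|_{L^2_x}\le\|e(0)\|_{L^2_x}+k\int_0^t\|\mathcal G_ke\|_{L^2_x}\,dt'\lesssim\mu_l,$$
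uniformly in $(t,z)$.

The network $v_l$ is a polynomial of degree at most $2^{l+1}(n+2d)\lesssim1$. By Lemmas 4.1 and 4.3, $W_k$ is within $e^{-N}$ in $C^m$ of a polynomial of degree $\lesssim1$. Apply Nikolskii's inequality in $x$ to the difference of these polynomials, and then Markov's inequality in all variables. This gives
$$\|e\|_{C^m}\le K^C\mu_l\le e^{C\lambda}\mu_l\le\mu_{l+1}.$$
The exponent $C$ is independent of $l$, so one lower bound on $K$ suffices for all levels.

*Step 4: the new points.* The set $\mathcal X_l(t,z)$ contains a point within $k^{-1/2}$ of $q$. At that point $|W_k|\ge c$ by (4.2). Step 3 then gives $|W_k(t,\hat x_l,z)|\ge c/2$. The upper bound in (4.2) implies $|\hat x_l-q|\le Ck^{-1/2}$, with $C$ depending only on the constants in (4.2). This completes the induction.

Finally, extend $W_K$ by zero in $x$. The same energy estimate on $\mathbb R^d$ gives $\|W_K-w_K\|_{L^2_x}\lesssim e^{-N}$. Since $\|g_K\|_{L^2}=(\pi/K)^{d/4}$, (4.4) follows. ∎

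## 5 The Scattering Solution

### 5.1 Superposition

**Lemma 5.1.** The function $U(x)=\kappa\int_\Sigma W_K(x,\sigma)\,d\sigma$ satisfies $\|U-u\|_{L^\infty(D)}\lesssim e^{-N}$.

**Proof.** In this proof, $\approx$ means equality up to a uniform error $\lesssim e^{-N}$. Let
$$\mathcal P_0=-\frac{\Delta}{2K^2}-\frac12,\qquad \mathcal P=\mathcal P_0+V.$$
The outgoing inverse $\mathcal R_0$ of $\mathcal P_0$ has kernel
$$\frac{iK^2}{2}\Bigl(\frac{K}{2\pi|x-y|}\Bigr)^{d/2-1}H^{(1)}_{d/2-1}(K|x-y|).$$
On bounded sets its modulus is $\lesssim|x-y|^{1-d}$.

Integrating Lemma 4.2(c) over $\Sigma$ gives
$$\mathcal PU\approx\frac{i\kappa}K\int\bigl(W_K|_{t=T}-W_K|_{t=0}\bigr)\,d\eta. \tag{5.1}$$
All terms have support in a fixed bounded set.

*The final packets do not radiate into $D$.* Fix $x\in D$ and $\eta$, and let $(q,p)$ be the ray at time $T$. In the integral defining $\mathcal R_0(W_K|_{t=T})(x)$, restrict $y$ to a cube centered at $q$, of side $cr$, with one edge parallel to $p$. The error is $\lesssim e^{-cKr^2}$.

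Near this cube the integrand is holomorphic. The large-argument estimate $|H^{(1)}_\nu(\zeta)|\le Ce^{-\operatorname{Im}\zeta}$, valid for $|\zeta|\ge1$ and $|\arg\zeta|\le\pi/4$, bounds it by
$$K^Ce^{-K\operatorname{Im}S(y)},\qquad S(y)=\Phi(T,y,z(\eta))+\sqrt{(y-x)\cdot(y-x)}.$$
By (3.3), $\operatorname{Re}(p\cdot\nabla S)\ge1/2$ there. Shift the contour in the direction $ip$ by $cr$. On the shifted cube $\operatorname{Im}S\ge cr$, and on the connecting faces $\operatorname{Im}S\ge cr^2$. Thus $\mathcal R_0(W_K|_{t=T})\approx0$ on $D$.

Since $U$ has compact support, $\mathcal R_0\mathcal P_0U=U$. Applying $\mathcal R_0$ to (5.1) gives
$$U+\mathcal R_0VU\approx-\frac{i\kappa}K\,\mathcal R_0\int W_K|_{t=0}\,d\eta\qquad\text{on }D. \tag{5.2}$$

*The initial packets produce the plane wave.* Up to $\approx$, the right side of (5.2) does not depend on $V$. We may therefore evaluate it by applying (5.2) to the zero potential, in a larger box if necessary. In that case the construction of Lemma 4.2 gives
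$$A_Ke^{iK\Phi}=(1+it)^{-d/2}\exp\Bigl(iK\theta\cdot x-\frac{K|x-q_0-t\theta|^2}{2(1+it)}\Bigr).$$
For $x\in D$, remove the cutoff and extend the $\eta$ integral to $\mathbb R^{d-1}$. Both changes are $\approx0$. Integration in $\eta$ leaves
$$e^{iK\theta\cdot x}\Bigl(\frac K{2\pi}\Bigr)^{1/2}\int_0^Te^{-K\tau^2/2}\,\frac{dt}\omega,\qquad \omega=\sqrt{1+it},\quad \tau=\frac{t-\xi}\omega,\quad \xi=\theta\cdot x+2\in[1,3].$$
Only $|t-\xi|\le1/2$ contributes, up to $O(e^{-cK})$. There,
$$\omega=\frac{i\tau}2+\sqrt{1+i\xi-\tau^2/4},\qquad \frac{dt}\omega=-2i\,d\omega=(1+b(\tau))\,d\tau,$$
where $b$ is odd and holomorphic for $|\tau|<2$.

The path lies in the double sector $|\arg(\pm\tau)|\le\frac12\arctan T<\pi/4$. It can therefore be replaced by $[-1/2,1/2]$ with error $O(e^{-cK})$. The odd term integrates to zero. We conclude that $U+\mathcal R_0VU\approx e^{iK\theta\cdot x}$ on $D$.

*Stability.* The Lippmann–Schwinger equation is $u+\mathcal R_0Vu=e^{iK\theta\cdot x}$. Hence $e=U-u$ satisfies
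$$e+\mathcal R_0Ve=f\ \text{ on }D,\qquad f\approx0.$$
The function $Y=-\mathcal R_0Ve$ is outgoing and solves $\mathcal PY=-Vf$.

Under (A2) and for large $K$, every outgoing solution of $\mathcal PY=F$, with $F$ supported in $D$, satisfies $\|Y\|_{L^2(D)}\le CK\|F\|_{L^2}$ ([19]). Thus $\|e\|_{L^2(D)}\lesssim e^{-N}$. By the kernel bound and Young's inequality, finitely many applications of $e=f-\mathcal R_0Ve$ give the same bound in $L^\infty(D)$. ∎

### 5.2 Uniform Accuracy and Mean Cost

**Theorem 5.2 (Polylogarithmic complexity).** Suppose Assumption 3.1 holds. There are constants $K_0,C$ and an exponent $b=b(d,s)$ such that the following holds for $K\ge K_0$ and $\exp(-K^\beta)\le\varepsilon\le1/2$.

The network of Section 3.2 has depth $O(\log K)$ and is constructed in at most $C\log^b(K/\varepsilon)$ operations. Almost surely, for every incident direction $\theta$,
$$\sup_{x\in D}|u_\rho(x)-u(x)|\le\varepsilon.$$
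The cost of evaluating $u_\rho(x)$, averaged over $x\in D$ with respect to Lebesgue measure, is at most $C\log^b(K/\varepsilon)$.

**Proof.** The construction cost was counted in Section 3.2.

*Quadrature.* Fix $x\in D$. The function $W_K(x,\cdot)$ vanishes near $\partial\Sigma$. Indeed, at $t=0$ and $t=T$ the rays are separated from $D$, and so are all rays with $|\eta|_\infty=2$.

The incident rays have $|p_0|=1$ and $V(q_0)=0$. Lemma 4.2(a),(b) therefore gives
$$|\nabla_\sigma\Phi|\le C|x-q|+Ce^{-N} \tag{5.3}$$
on the support of $W_K(x,\cdot)$. For complex $\zeta$ with $|\zeta|\le K^{-1/2}$, it follows that
$$\operatorname{Im}\Phi(x,\sigma+\zeta)\ge c|x-q|^2-C|x-q||\zeta|-C|\zeta|^2-Ce^{-N}\ge-C/K.$$
Thus $W_K(x,\cdot)$ is $(CNK^{1/2})$-regular. The full midpoint grid of Section 3.3 has spacing at most $CK^{-1/2}N^{-2}$. By Poisson summation, its quadrature error for $W_K(x,\cdot)$ is at most
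$$C\sum_{j\in\mathbb Z^d\setminus\{0\}}\bigl(C/(N|j|)\bigr)^N\le e^{-N}.$$

*Discarded boxes.* If (3.6) holds, then (4.2) and (4.3) imply $|x-q(\sigma_c)|\ge c\lambda k_l^{-1/2}$. The box has diameter $O(k_l^{-1/2})$ and $q$ is Lipschitz. Hence $|x-q|\ge c\lambda K^{-1/2}$ throughout the box, and there $|W_K|\le Ce^{-c\lambda^2}$.

Combining these bounds with (4.3) and Lemma 5.1 gives
$$|u_\rho(x)-u(x)|\le K^C\bigl(e^{-N/2}+e^{-c\lambda^2}\bigr)\le e^{-\lambda}\le\varepsilon.$$

*Surviving boxes.* By (4.2) and (4.3), a box of level $l$ can survive only if
$$|x-q(\sigma_c)|\le C\lambda k_l^{-1/2}.$$
For each box, this set of points $x$ has measure at most $C\lambda^dk_l^{-d/2}$. There are $O(k_l^{d/2})$ boxes in all. The mean number of survivors at each level is therefore $O(\lambda^d)$.

Each survivor has at most $2^d$ successors, and level $0$ has $N^{O(1)}$ boxes. The stated mean cost follows. ∎

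The last count does not require $\sigma\mapsto q(\sigma)$ to be invertible anywhere. This is why no assumption on caustics appears.

### 5.3 Worst-Case Cost at Caustics

Many boxes can survive at a focus. We now give a second evaluation rule whose cost is small at every point. In this subsection, finding the real roots of a polynomial of bounded degree also has unit cost.

The following lemma combines Filon quadrature with subdivision into intervals on which derivatives are monotone. The latter device is familiar from [2,11].

**Lemma 5.3 (Polynomial phases).** Fix $d,m$, $A\ge1$ and $\gamma>0$. Let $\Psi$ be a complex polynomial of degree at most $m$ with $|\Psi|\le K^A$ and $\operatorname{Re}\Psi\le\log K$ on $[0,1]^d$. Then $\int_{[0,1]^d}e^\Psi$ can be computed with error at most $K^{-A}$ in $O(K^\gamma)$ operations, uniformly in $\Psi$.

**Proof.** Put $\delta=K^{-4A-4}$, and fix an integer $j$ with
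$$\frac{2(d+2)}j\le\min\Bigl\{\frac12,\frac\gamma{4A+4}\Bigr\}.$$
All functions below belong to finitely many semialgebraic families depending only on $d,m,j$. Polynomial coefficients, quadrature nodes and weights are regarded as parameters of these families.

*One variable.* Let $f(\omega,\tau)$ be such a family, and consider parameters $\omega$ for which $|f|\le1$ on $0\le\tau\le1$. By cell decomposition ([9, Chapters 3 and 7]), a bounded number of breakpoints divides $[0,1]$ into open intervals with the following property: $f$ is $C^{j+1}$, and both $f^{(j)}$ and $f^{(j+1)}$ have constant sign, possibly zero. The breakpoints are semialgebraic functions of $\omega$. Quantifier elimination ([1]), performed once for the family, evaluates them in $O(1)$ operations.

On each such interval $I$, the function $|f^{(j)}|$ is monotone. Take a $j$-th finite difference on the side of $\tau$ where this function is larger, with step $\operatorname{dist}(\tau,\partial I)/(2j)$. This gives
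$$|f^{(j)}(\tau)|\le C\operatorname{dist}(\tau,\partial I)^{-j}.$$
Omit the two end pieces of relative length $\delta$. Divide the remainder dyadically toward the endpoints, and divide each dyadic piece into $\lceil\delta^{-1/j}\rceil$ equal cells. Interpolation of degree $j-1$ on these cells has total $L^1$ error $O(\delta)$ and uses $O(\delta^{-2/j})$ nodes.

Integrating the interpolant expresses $\int_0^1f\,d\tau$, up to $O(\delta)$, as a sum of $O(\delta^{-2/j})$ bounded semialgebraic functions of $\omega$. Indeed, each node is an affine combination of two breakpoints. We can thus repeat the procedure in another variable, treating each summand separately.

*The oscillatory integral.* Approximate the exponential on $[\log\delta,\log K]$ by Taylor polynomials of degree $j-1$ on intervals of length at most $\delta^{1/j}$, and by zero below $\log\delta$. This expresses $e^{\operatorname{Re}\Psi}$, with error $O(K\delta)$, as a sum of $O(\delta^{-2/j})$ semialgebraic functions $f$ bounded by $CK$.

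For each of them, put
$$F(\tau)=\int_{[0,1]^d}f\,\mathbf 1_{\{\operatorname{Im}\Psi\le\tau\}}.$$
With $S=K^A$, Fubini's theorem gives
$$\int_{[0,1]^d}fe^{i\operatorname{Im}\Psi}=e^{iS}F(S)-i\int_{-S}^Se^{i\tau}F(\tau)\,d\tau.$$
Apply the one-variable procedure $d$ times to $F$, with $\tau$ as a parameter. Then interpolate each resulting function of $\tau$ on $[-S,S]$ in the same way. The integrals of $e^{i\tau}$ against the polynomial pieces are available in closed form.

The total cost is $O(\delta^{-2(d+2)/j})=O(K^\gamma)$. The total error is at most
$$CK^{A+1}\delta^{1-2(d+2)/j}\le CK^{-A-1}\le K^{-A}.\qquad ∎$$

**Theorem 5.4 (Evaluation at every point).** Suppose Assumption 3.1 holds. Fix $A\ge1$ and $\gamma>0$, and build the network with $\varepsilon=K^{-A}$. For sufficiently large $K$, every $\theta$ and every $x\in D$, the value $u(x)$ can be computed from the network with error at most $K^{-A}$ in $O(K^\gamma)$ operations, counting roots of bounded degree at unit cost.

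**Proof.** Here $\lambda$, $N$ and $1/r$ are bounded by powers of $\log K$. Fix $0<\gamma'<\min\{1/4,\gamma/(d+1)\}$, and divide $\Sigma$ into $O(K^{d\gamma'})$ boxes with sides at most $K^{-\gamma'}$.

At the center $\sigma_c$ of each box, compute $\hat x=\hat x_L$ by the searches in Section 3.2. This has polylogarithmic cost, and $|\hat x-q(\sigma_c)|\le CK^{-1/2}$.

If $|x-\hat x|>\lambda K^{-\gamma'}$, then $|x-q|\ge K^{-\gamma'}$ throughout the box. We discard it, since there $|W_K|\le Ce^{-cK^{1/2}}$.

Otherwise, all points $(x,\sigma)$ with $\sigma$ in the box are within $C\lambda K^{-\gamma'}=o(r)$ of $(\hat x,\sigma_c)$. At these points,
$$W_K=e^{\Psi_*},\qquad \Psi_*=\log A_K+iK\Phi.$$
The function $\Psi_*$ is holomorphic and $O(K)$ on a complex ball of radius $cr$ about $(\hat x,\sigma_c)$. At the points in question, its Taylor polynomial of degree $m$ has error at most
$$CK\bigl(C\lambda K^{-\gamma'}/r\bigr)^{m+1}\le K^{-A-d-1},$$
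for a fixed, sufficiently large $m$.

Compute the Taylor polynomial $\Psi$ of $\log v_L$ of degree $m$ at the same center. There $|v_L|\ge c$. By (4.3), the coefficients of the two Taylor polynomials differ by $\lesssim e^{-N/2}$, apart from a multiple of $2\pi i$ in the constant term. Hence
$$|e^{\Psi(x,\sigma)}-W_K(x,\sigma)|\le CK^{-A-d-1}$$
on the box. In particular $\operatorname{Re}\Psi\le C$ there, and also $|\Psi|\le K^2$.

Rescale the box to $[0,1]^d$ and apply Lemma 5.3 with exponents $A+d+1$ and $\gamma'$. After summation and multiplication by $\kappa$, the error relative to $U(x)$ is at most $K^{-A}/2$. The cost is $O(K^{(d+1)\gamma'})$. Lemma 5.1 finishes the proof. ∎

### 5.4 A Lower Bound for One Hidden Layer

Adding neurons to a single hidden layer cannot achieve these bounds, however the weights are chosen. The proof uses the classical annihilation of ridge functions by directional derivatives ([8]).

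**Proposition 5.5.** Suppose Assumption 3.1 holds and $V\not\equiv0$. Fix $\theta$. There is $c>0$, which may depend on $\theta$, such that for large $K$,
$$\Bigl\|u-\sum_{i=1}^Mf_i(\boldsymbol w_i\cdot x)\Bigr\|_{L^\infty(D)}\ge c$$
for all $M\le K^{1/7}$, all $\boldsymbol w_i\in\mathbb R^d$ and all continuous $f_i:\mathbb R\to\mathbb C$.

**Proof.** Use Lemmas 4.2 and 5.1 with $\varepsilon=1/2$, so that $N=O(\log^4K)$. In this proof $(q,p)$ denotes the exact incident rays, which do not depend on $K$. They differ from the rays of Lemma 4.2 by $O(e^{-N})$ in $C^1$.

*A curved wave.* Some incident ray changes direction. Otherwise these rays would be parallel lines covering $D$, so $\nabla V$ would be parallel to $\theta$, and compact support would force $V=0$.

Thus $\partial_t(p/|p|)\ne0$ on a nonempty open subset of $\Sigma$, which $q$ maps into $D$. Focal points along a ray are isolated, so $\partial q/\partial\sigma$ is invertible somewhere in this subset. By Sard's theorem, the subset contains a point whose image is a regular value of $q$.

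Choose a small closed ball $O\subset D$ about that value. Its preimage consists of finitely many smooth branches $\sigma_j(x_0)$, $x_0\in O$. Put $p_j=p(\sigma_j(x_0))$. We may number the branches so that $p_1/|p_1|$ is not constant on $O$. The vectors $p_j$ are distinct, because following a ray backward determines both $\eta$ and $t$. By compactness they are uniformly separated.

Let $\ell=K^{-5/9}$. Uniformly for $x_0\in O$ and $|x-x_0|\le\ell$, we claim that
$$u(x)=\sum_jb_je^{iKp_j\cdot(x-x_0)}+o(1),\qquad c\le|b_j|\le C, \tag{5.4}$$
with $b_j$ independent of $x$.

Indeed, by (4.2), only the sets $|\sigma-\sigma_j|\le NK^{-1/2}$ contribute to $U(x)$, up to $o(1)$. On such a set, Lemma 4.2 and (5.3) give
$$K\Phi(x,\sigma)=KS_j+Kp_j\cdot(x-x_0)+\tfrac K2(\sigma-\sigma_j)^\top H_j(\sigma-\sigma_j)+O(N^CK^{-1/18}).$$
Here $S_j$ is real and $H_j$ is bounded. Also $\operatorname{Im}H_j\ge cI$, by Lemma 4.2(b) and the invertibility of $\partial q/\partial\sigma$. The amplitude varies by $o(1)$ on this set. Evaluating the Gaussian integral proves (5.4).

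*An annihilating test function.* We may assume $\boldsymbol w_i\ne0$. The directions $p_1/|p_1|$ form a connected set of positive diameter. We can therefore choose $x_0\in O$ so that $p_1$ makes an angle of at least $c/M$ with every $\pm\boldsymbol w_i$. Choose unit vectors $e_i\perp\boldsymbol w_i$ with $|e_i\cdot p_1|\ge c/M$.

Let $\zeta$ be the $M$-fold convolution of a smooth probability density supported in a ball of radius $\ell/M$, translated to $x_0$. Each directional derivative of $\zeta$ of order $j\le M$ has $L^1$ norm at most $(CM/\ell)^j$. Define
$$\phi=\zeta\,e^{-iKp_1\cdot(x-x_0)},\qquad \widetilde\phi=\prod_{\nu=1}^M\frac{\partial_{e_\nu}}{-iKe_\nu\cdot p_1}\,\phi.$$
The function $\widetilde\phi$ integrates to zero against each $f_i(\boldsymbol w_i\cdot x)$. Expanding the product gives
$$\|\widetilde\phi-\phi\|_{L^1}\le\Bigl(1+\frac{CM^2}{K\ell}\Bigr)^M-1=o(1),$$
because $M^3\le K^{3/7}$ and $K\ell=K^{4/9}$.

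In (5.4), the terms with $j\ne1$ contribute $O(M/(K\ell))$ to $\int\phi u$, by one integration by parts. Therefore $\int\widetilde\phi\,u=b_1+o(1)$, while $\|\widetilde\phi\|_{L^1}=1+o(1)$. The assertion follows. ∎

## 6 Summary

For plane-wave scattering by a compactly supported nontrapping Gevrey medium, one grown layer and one linear least-squares solve suffice to double the wavenumber. Each stage amplifies the error by at most a power of $K$, and a first layer of polylogarithmic size supplies enough accuracy for all stages. The resulting field is uniformly accurate through caustics. Its construction and mean evaluation costs are polylogarithmic. For algebraic tolerances, its worst-case evaluation cost is smaller than every positive power of $K$.

These are complexity results in fixed dimension and exact arithmetic. The exponents and constants are large, particularly in Lemma 5.3, and we have neither analyzed rounding errors nor performed numerical experiments. The proof concerns the polynomial layers (2.1) applied to the lifted problem (3.2), and does not cover the Gaussian growth rule of [7]. It remains open whether similar bounds hold for diffracting boundaries or trapped rays, and whether the worst-case evaluation cost can be made polylogarithmic.
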